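# Sequential Estimation under Multiple Resources with Unknown Noise: the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent spends $n$ observations on $k$ sources in order to estimate their common location $\theta$. Its regret is the mean squared error in excess of the Cramér–Rao bound of the best source. Masoumian, Kiyani and Yassaee found the rate $n^{-3/2}$, up to a logarithm, for Gaussian sources, and asked what happens for other distributions. We answer this question for a scalar parameter when each source has its own unknown, symmetric, light-tailed noise density, with a log-density of smoothness $\beta>1$. We determine the minimax regret up to constants, jointly in $n$ and $k$, over all policies and all estimators. The Gaussian rate $\sqrt k\,n^{-3/2}$ holds if and only if $\beta\ge5/2$. Below this threshold, finding the best source conflicts with using its data efficiently, and a new exponent appears. When $k$ and $n/k$ both grow, every policy that is rate-optimal as a bandit algorithm is then suboptimal for estimation. Finally, for $\beta<2$ no procedure can be optimal both for smoothness $\beta$ and for smooth noise.

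## 1 Introduction

Suppose that several uncalibrated sensors measure the same quantity, and that only one can be read at a time. If their noise is Gaussian, one looks for the sensor of smallest variance and averages its readings. If the noise laws are unknown, both tasks change. The value of a sensor is its Fisher information, which is a nonlinear functional of an unknown density. Moreover, this information can be extracted only after the shape of that density has been learned, and it must be learned again for every sensor used.

Masoumian, Kiyani and Yassaee [1] formalized this setting as Sequential Estimation under Multiple Resources (SEMR). They gave a regret bound of order $\sqrt{k\log n}\,n^{-3/2}$ for Gaussian sources, and a lower bound of order $\sqrt k\,n^{-3/2}$ for unbiased estimators. They expected the upper bound to extend to other distributions, and named the obstacle: a trade-off between the quality of the collected data and the quality of the estimator. We determine this trade-off.

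### 1.1 Related Works

#### 1.1.1 Bandit

Audibert and Bubeck [2] removed the logarithm from the minimax regret of ordinary bandits, and our exploration bonus is a polynomial version of their idea. Recommending an arm drawn from the past plays is a device from [3]. Sequential designs that minimize an estimation error are studied in [4, 5].

Rested and rising bandits [6, 7] postulate that an arm improves with use. Such an effect occurs here too, but it has to be derived, for every possible estimator. Trade-offs between reward and estimation error [8] concern two different objectives. In our problem both sides of the trade-off are parts of one mean squared error.

#### 1.1.2 Adaptive Estimation

With one source, Stein [9] and Stone [10] showed that an unknown symmetric noise law costs nothing to first order. Finite-sample guarantees appear in [11, 12]. Regret is a second-order quantity. Mammen and Park [13] studied second-order terms for a particular family of estimators.

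The closest single-source result is due to Dalalyan, Golubev and Tsybakov [14]. For a shift in Gaussian white noise and $\beta\ge2$, they found the second-order minimax risk, which has relative order $n^{-2(\beta-1)/(2\beta+1)}$.

The rate for estimating functionals such as Fisher information is due to Bickel and Ritov [15], Birgé and Massart [16] and Laurent [17]. Thus the exponents $a$ and $b$ below are known from one-sample problems. To our knowledge, their interaction and the resulting regret are new.

### 1.2 Main Result

For $\beta>1$ put

$$a=\min\Big\{\frac12,\frac{2(\beta-1)}{2\beta+1}\Big\},\qquad b=\min\Big\{\frac12,\frac{4(\beta-1)}{4\beta+1}\Big\},\qquad \gamma=\frac{b}{1-a+b}.$$

Let $\mathcal R(n,k)$ be the minimax regret when the noise densities lie in the Hölder class $\mathcal F(\beta,L)$ of Section 2.

**Theorem 1.** *Let $\beta>1$ and $L\ge L_0(\beta)$. For all $n\ge n_0$ and all $k\ge2$,*

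$$\mathcal R(n,k)\asymp\frac1n\,\min\Big\{1,\ n^{-a}+\Big(\frac kn\Big)^{\gamma}\Big\}.$$

*The threshold $n_0$ and the implied constants depend only on $\beta$ and $L$.*

For $k\le n$ there are three regimes.

| Smoothness | Order of $n\,\mathcal R(n,k)$ |
|---|---|
| $\beta\ge 5/2$ | $\sqrt{k/n}$ |
| $9/4\le\beta<5/2$ | $n^{-\frac{2\beta-2}{2\beta+1}}+(k/n)^{\frac{2\beta+1}{2\beta+7}}$ |
| $1<\beta<9/4$ | $n^{-\frac{2\beta-2}{2\beta+1}}+(k/n)^{\frac{8\beta^2-4\beta-4}{8\beta^2+8\beta-1}}$ |

The first row says that $k$ unknown smooth densities cost no more, in order, than $k$ unknown Gaussian variances. It also has no logarithmic factor, whose removal was another question in [1].

The exponent $\gamma$ arises as follows. With $m$ observations, the information of a source can be measured to accuracy $m^{-b}$. However, about $m^{1-a}$ of these observations are effectively lost because the density is unknown. Examining every source $m$ times and then choosing one therefore loses $km^{1-a}+nm^{-b}$ observations, and the best $m$ gives $n(k/n)^\gamma$. Theorem 3 shows that no procedure escapes this trade-off.

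### 1.3 Organization of the Paper

Section 2 defines the model. Section 3 gives the algorithm and its regret bound. Section 4 splits the regret into a sampling term and an estimation term. Section 5 proves the lower bounds and Theorem 1. Section 6 discusses unknown smoothness and the scope of the results. The Appendix constructs the one-sample statistics used by the algorithm.

## 2 Backgrounds and Problem Definition

Constants $c,C,s_0,m_0$ depend only on $\beta$, $L$ and, where relevant, the order of a moment. We write $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$ for random variables, and $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

We will use that $a\le b\le a+1/20$. For $\beta\le9/4$ the second inequality reduces to $8\beta^2-34\beta+41\ge0$. For larger $\beta$ it follows from $a\ge5/11$.

### 2.1 Bandit

We use the stack-of-rewards model [18, §4.6]. Each source holds an infinite i.i.d. sequence, independent of the other sequences, and a pull reveals its next entry. A *procedure* chooses the source $A_t$ as a function of the past observations and an independent random seed. After $n$ rounds it outputs $\hat\theta$, a function of the history $H$, which consists of the seed and all observations. The total number of pulls of source $i$ is $T_i$.

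### 2.2 Fisher Information

The norm of $C^\beta(J)$ is the sum of the sup norms on $J$ of the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ and the Hölder seminorm of the last one, with exponent $\beta+1-\lceil\beta\rceil$.

For $L\ge2$ let $w(x)=(1+|x|)^L$, so that $w(x+y)\le w(x)w(y)$. The class $\mathcal F=\mathcal F(\beta,L)$ consists of the even probability densities $f=e^{-V}$ such that

$$V(x)\ge |x|/L-L,\qquad \|V\|_{C^\beta[x-1,x+1]}\le Lw(x)\qquad\text{for all }x.$$

Every centered Gaussian or logistic density, and every symmetric finite Gaussian mixture, belongs to $\mathcal F$ when $L$ is large enough. If $\beta'<\beta$, then $\mathcal F(\beta,L)\subset\mathcal F(\beta',L')$ for some $L'$.

The score $\psi=-f'/f$ is odd, and the Fisher information is $I(f)=\int\psi^2f$. Integration by parts gives $\int\xi'f=\int\xi\psi f$ when $\xi$ and $\xi'$ grow at most polynomially. Taking $\xi(x)=x$ gives $I(f)\ge1/\int x^2f$. Hence there are constants with $0<I_{\min}\le I(f)\le I_{\max}$ on $\mathcal F$.

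### 2.3 Problem Definition

An *environment* consists of $\theta\in\mathbb R$ and $f_1,\dots,f_k\in\mathcal F$, all unknown. In round $t$ the agent observes $X_t=\theta+Z_t$, where, given the past, $Z_t$ has density $f_{A_t}$. Put

$$I_i=I(f_i),\qquad I_*=\max_iI_i,\qquad \Delta_i=I_*-I_i.$$

Following [1], define

$$\mathrm{Reg}=\mathbb E(\hat\theta-\theta)^2-\frac1{nI_*},\qquad \mathcal R(n,k)=\inf_{\text{procedures}}\ \sup_{\text{environments}}\mathrm{Reg}.$$

We do not require $\hat\theta$ to be unbiased. Since a source can be duplicated, $\mathcal R(n,k)$ is nondecreasing in $k$.

## 3 Algorithm

By class inclusion we may assume $\beta\le5/2$ in this section. The following lemmas are proved in the Appendix. Each concerns $s\ge1$ independent observations from $f(\cdot-\theta)$, with $f\in\mathcal F$ and $\theta$ both unknown.

**Lemma 1 (Calibrated score).** *One can compute an odd $C^3$ function $\hat\psi$ that always satisfies*

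$$|\hat\psi|\le Cw,\qquad|\hat\psi'|\le Cs^{1/2-a}w,\qquad|\hat\psi''|+|\hat\psi'''|\le Cs^{1-a}w,\tag{1}$$

*and whose calibration error*

$$y=\Big|\int\hat\psi'f-I(f)\Big|+\Big|\int\hat\psi^2f-I(f)\Big|$$

*satisfies $\|y\|_r\le Cs^{-a}$ for every finite $r$.*

**Lemma 2 (Information).** *For each finite $r$, one can compute $\hat I$ with $\|\hat I-I(f)\|_r\le Cs^{-b}$.*

### 3.1 Explore, Commit and Correct

The algorithm has an integer parameter $1\le m\le n/k$. Let $\hat I_i(s)$ be the estimate of Lemma 2, with $r=4/b$, computed from the first $s$ observations of source $i$. Define the bonus

$$B(s)=m^{-b}\max\{1,m/s\}^{5/8}.$$

**Algorithm 1.**

1. *Explore, in rounds $1,\dots,km$.* Pull each source once. Afterwards pull a source maximizing $\hat I_i(s_i)+B(s_i)$, where $s_i$ is the largest power of two not exceeding the current number of pulls of $i$.
2. *Commit.* Draw $t_0$ uniformly from $\{1,\dots,km\}$, and pull $A_{t_0}$ in all remaining rounds.
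3. *Assign scores.* For each round $t$, consider the earlier observations of source $A_t$ made in the same phase. If there are none, set $\psi_t=0$. Otherwise let $s$ be the largest power of two not exceeding their number, and compute $\psi_t$ from the first $s$ of them by Lemma 1.
4. *Correct.* With $\bar X=n^{-1}\sum_tX_t$, output
$$\hat\theta=\bar X+\frac{n^{-1}\sum_t\psi_t(X_t-\bar X)}{\hat D},\qquad \hat D=\max\Big\{I_{\min},\ n^{-1}\sum_t\psi_t'(X_t-\bar X)\Big\}.$$

### 3.2 Regret Analysis

**Theorem 2.** *In every environment, Algorithm 1 satisfies*

$$\mathbb E\sum_{t=1}^n\Delta_{A_t}\le Cnm^{-b},\qquad \mathrm{Reg}\le\frac{C\rho}n,\quad\text{where }\ \rho=m^{-b}+\frac{km^{1-a}}n+n^{-a}.$$

*Proof.* All sums over $s$ in this proof run over powers of two.

**Step 1: the collected information.** The allocation is correlated with the estimation error, so we bound a moment of the gaps of order greater than one. Let

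$$e_i(s)=|\hat I_i(s)-I_i|\ \mathbf 1\{|\hat I_i(s)-I_i|>B(s)\}.$$

Since $r=4/b\ge8$, Lemma 2 gives

$$\mathbb E\,e_i(s)^{3/2}\le Cs^{-4}B(s)^{3/2-r}\le Cm^{-3b/2}\min\{(s/m)^{1/16},(s/m)^{-4}\}.\tag{2}$$

Let $*$ be a best source. Its index is always at least $I_*-\max_se_*(s)$. Therefore, if a round $t\in(k,km]$ chooses source $i$, then

$$\Delta_i\le\max_se_*(s)+e_i(s_i)+2B(s_i).$$

Each pair $(i,s)$ occurs as $(A_t,s_{A_t})$ in at most $s$ rounds. Hence

$$\sum_{t\le km}\Delta_{A_t}^{3/2}\le C\Big[k+km\sum_se_*(s)^{3/2}+\sum_{i,s}s\,e_i(s)^{3/2}+k\sum_{s\le m}sB(s)^{3/2}+km^{1-3b/2}\Big].$$

By (2) and $\sum_{s\le m}s(m/s)^{15/16}\le Cm$, the expectation of the right side is at most $Ckm^{1-3b/2}$. In particular, $\mathbb E\Delta_{A_{t_0}}^{3/2}\le Cm^{-3b/2}$. Jensen's inequality now yields

$$\Big\|\frac1n\sum_{t\le n}\Delta_{A_t}\Big\|_{3/2}\le Cm^{-b}.\tag{3}$$

This proves the first claim.

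**Step 2: the cost of learning the scores.** Define

$$D_t=\int\psi_t'f_{A_t},\qquad Q_t=\int\psi_t^2f_{A_t},\qquad y_t=|D_t-I_{A_t}|+|Q_t-I_{A_t}|.$$

Let $y_{i,s}$ be the calibration error of the score computed from the first $s$ entries of source $i$. Every $y\ge0$ satisfies $y\le m^{-a}+m^{2-a}y^{2/a}$. Using this when $s>m$, we get

$$\sum_{t\le km}y_t\le Ck+\sum_i\sum_{s\le m}s\,y_{i,s}+km^{1-a}+m^{2-a}\sum_i\sum_{s>m}s\,y_{i,s}^{2/a}.$$

By Lemma 1, $\|y_{i,s}\|_{3/2}\le Cs^{-a}$ and $\|y_{i,s}^{2/a}\|_{3/2}\le Cs^{-2}$. So the right side has $L^{3/2}$ norm at most $Ckm^{1-a}$.

Given the first phase and $t_0$, the second phase consists of i.i.d. observations. Its contribution has norm at most $C+C\sum_{s\le n}s^{1-a}\le Cn^{1-a}$. Together with (3), this gives

$$\Big\|\frac1n\sum_tD_t-I_*\Big\|_{3/2}+\Big\|\frac1n\sum_tQ_t-I_*\Big\|_{3/2}\le C\rho.\tag{4}$$

**Step 3: the correction.** Write $O(x)$ for a random variable whose $L^r$ norm is at most $C_rx$ for every finite $r$. Put

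$$\delta=\bar X-\theta,\qquad G(v)=\frac1n\sum_t\psi_t(Z_t-v).$$

The function $\psi_t$ is determined before $Z_t$ is drawn. By symmetry, $Z_t$, $\psi_t(Z_t)$ and $\psi_t''(Z_t)$ are martingale differences. So is $\psi_t'(Z_t)-D_t$. Burkholder's inequality and (1) give

$$\delta,\ G(0)=O(n^{-1/2}),\qquad -G'(0)=\frac1n\sum_tD_t+O(n^{-a}),\qquad G''(0)=O(n^{1/2-a}).$$

Moreover,

$$\sup_{|v|\le|\delta|}|G'''(v)|\le Cn^{1-a}w(\delta)\,\frac1n\sum_tw(Z_t)=O(n^{1-a}).$$

Thus $\sup_{|v|\le|\delta|}|G''(v)|=O(n^{1/2-a})$, and Taylor's formula gives

$$G'(\delta)=G'(0)+O(n^{-a}),\qquad G(\delta)=G(0)+\delta G'(\delta)+O(n^{-1/2-a}).$$

Integration by parts and $|\psi_t|\le Cw$ show that $|D_t|\le C$. Hence $G'(\delta)=O(1)$ and $\hat\theta-\theta=\delta+G(\delta)/\hat D=O(n^{-1/2})$.

Let $U=|G'(\delta)+I_*|$. By (4), $\|U\|_{3/2}\le C\rho$. The definition of $\hat D$ gives $|\hat D-I_*|\le U$ and $|\hat D+G'(\delta)|\le U$. Consider the remainder

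$$R:=\hat\theta-\theta-\frac{G(0)}{I_*}=G(0)\Big(\frac1{\hat D}-\frac1{I_*}\Big)+\delta\,\frac{\hat D+G'(\delta)}{\hat D}+O(n^{-1/2-a}).$$

Hölder's inequality gives $\|R\|_{5/4}\le Cn^{-1/2}\rho$. A second application gives

$$\mathbb E(\hat\theta-\theta)^2-\frac{\mathbb EG(0)^2}{I_*^2}\le\|R\|_{5/4}\,\Big\|\hat\theta-\theta+\frac{G(0)}{I_*}\Big\|_5\le\frac{C\rho}n.$$

Finally, $\mathbb EG(0)^2=n^{-2}\,\mathbb E\sum_tQ_t\le(I_*+C\rho)/n$ by (4). ∎

## 4 Regret Decomposition

### 4.1 Sampling and Estimation

As in [1], write $\mathrm{Reg}=R_I+R_{\tilde\theta}$, where

$$R_I=\frac1{\mathbb E\sum_tI_{A_t}}-\frac1{nI_*},\qquad R_{\tilde\theta}=\mathbb E(\hat\theta-\theta)^2-\frac1{\mathbb E\sum_tI_{A_t}}.$$

Since the informations lie in $[I_{\min},I_{\max}]$,

$$R_I\asymp n^{-2}\,\mathbb E\sum_t\Delta_{A_t}.\tag{5}$$

Thus $R_I$ is a rescaled bandit regret. The term $R_{\tilde\theta}$ measures information that is collected but not used.

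### 4.2 A Bayesian Decomposition

We need a positive lower bound on the unused information. We obtain it by applying the van Trees argument [19] after averaging out the densities. The resulting loss is the classical missing information [20]. A Bayesian argument of this kind is used for white noise in [14].

**Lemma 3.** *Draw $(f_1,\dots,f_k)$ from a prior under which $I_*$ is constant. Independently, draw $\theta$ with density $\varpi(\theta)=\cos^2(\pi\theta/2)$ on $[-1,1]$. Let $S=-\sum_t(f_{A_t}'/f_{A_t})(Z_t)$. For every procedure, the prior average of $\mathrm{Reg}$ is at least*

$$\frac{\mathcal L-\pi^2}{(nI_*)^2},\qquad\text{where }\ \mathcal L=\mathbb E\sum_t\Delta_{A_t}+\mathbb E\operatorname{Var}(S\mid\theta,H).$$

*Proof.* We may assume that the average risk is finite. Given the seed and the densities, $(\theta,X_1,\dots,X_n)$ has density $\varpi(\theta)\prod_tf_{A_t}(x_t-\theta)$. Here $A_t$ is a function of $x_1,\dots,x_{t-1}$. Integration by parts in $\theta$ gives

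$$\mathbb E\big[(\hat\theta-\theta)(S+\varpi'/\varpi)\big]=1.$$

Since $\hat\theta-\theta$ is a function of $(\theta,H)$, we may replace $S$ by $\bar S=\mathbb E[S\mid\theta,H]$.

In each environment $S$ is a sum of martingale differences. Therefore $\mathbb E[\bar S\mid\theta]=0$ and $\mathbb ES^2=\mathbb E\sum_tI_{A_t}$. As $\int\varpi'^2/\varpi=\pi^2$,

$$\mathbb E(\bar S+\varpi'/\varpi)^2=\mathbb ES^2-\mathbb E\operatorname{Var}(S\mid\theta,H)+\pi^2=nI_*-\mathcal L+\pi^2.$$

By Cauchy–Schwarz, the average risk is at least the reciprocal of this number. Conclude with $1/(x-y)\ge1/x+y/x^2$, which holds for $x>0$ and $y<x$. ∎

## 5 Lower Bound

**Theorem 3 (Trade-off).** *Let $1<\beta<5/2$, $L\ge L_0(\beta)$ and $k\ge2$. Let $m$ be an integer with $m_0\le m\le n/k\le m^2$. Every procedure satisfies at least one of the following, where the suprema are over environments.*

*(i) Both $\sup R_I$ and $\sup\mathrm{Reg}$ are at least $c\,m^{-b}/n$.*

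*(ii) Both $\sup R_{\tilde\theta}$ and $\sup\mathrm{Reg}$ are at least $c\,km^{1-a}/n^2$.*

The proof uses a large family of densities that all have exactly the same Fisher information. We first construct it.

Fix an even smooth function $V_0$ that vanishes on $[-2,2]$ and equals $x^2/2$ for $|x|\ge3$. Let $p$ be even, smooth and supported in $[-2,2]$, with $\int p=0$ and $|p|\le1/2$. Let $f[p]$ be the density proportional to $(1+p)^2e^{-V_0}$. Its normalizing constant and its information are

$$z[p]=\int e^{-V_0}+\int p^2,\qquad I(f[p])=\frac{\int V_0'^2e^{-V_0}+4\int p'^2}{z[p]}.\tag{6}$$

Fix a smooth $\varphi$ supported in $(0,1)$ with $\varphi(1-x)=-\varphi(x)$ and $\int\varphi^2=1$. Then $\int\varphi=\int\varphi^3=0$. For a large integer $N$, put $\kappa=N^{-\beta}$. For angles $\omega=(\omega_0,\dots,\omega_{N-1})$ define

$$p_\omega(x)=\kappa\sum_{j=0}^{N-1}\Big[\cos\omega_j\ \varphi(2N|x|-2j)+\sin\omega_j\ \varphi(2N|x|-2j-1)\Big].$$

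The bumps have disjoint supports. By (6), neither $z[p_\omega]$ nor $I(f[p_\omega])$ depends on $\omega$. The angle $\omega_j$ affects the density only on the cell

$$\mathcal C_j=\{x:\ j/N\le|x|<(j+1)/N\}.$$

The probability of this cell does not depend on $\omega$, and is at least $c/N$.

All perturbations in this section have $C^\beta$ norms bounded in terms of $\beta$. We may thus choose $L_0(\beta)$ so that $\mathcal F$ contains the resulting densities, their rescalings $\lambda f(\lambda\,\cdot)$ for $1\le\lambda\le2$, and the centered Gaussians with variance in $[1/3,1]$.

### 5.1 Lower Bound for the Term $R_I$

The next lemma hides a gain of information in one source. It uses the random-sign construction familiar from functional estimation [15, 16].

**Lemma 4.** *Let $f$ be $f[0]$ or $f[p_\omega]$, and let $m\ge1$. There is a random density $f^+\in\mathcal F$ with*

$$I(f^+)=I(f)+\Delta,\qquad \mathrm{TV}\big(f^{\otimes m},\ \mathbb E(f^+)^{\otimes m}\big)\le\tfrac14,$$

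*where $\Delta\asymp m^{-b}$ is nonrandom and does not depend on $\omega$. Consequently, replacing $f_i=f$ by $f^+$ changes $\mathbb P(T_i<m)$ by at most $1/4$.*

*Proof.* If $\beta\ge9/4$, take $f^+=\lambda f(\lambda\,\cdot)$ with $\lambda^2=1+cm^{-1/2}$. Its information is $\lambda^2I(f)$. With $g=\sqrt f$, differentiation in $\log\lambda$ gives

$$\|\sqrt{f^+}-g\|\le\|g/2+xg'\|\log\lambda\le\frac1{4\sqrt m}$$

for small $c$. This implies the total variation bound.

If $\beta<9/4$, write $f=f[p]$ and take $f^+=f[p+q_\sigma]$. Here $\sigma$ is uniform on $\{\pm1\}^M$, and

$$q_\sigma(x)=M^{-\beta}\sum_{j=0}^{M-1}\sigma_j\,\varphi\big(M(|x|-1)-j\big),\qquad M=\lceil C_1m^{2/(4\beta+1)}\rceil.$$

For large $C_1$, (6) gives $\Delta\asymp M^{2-2\beta}\asymp m^{-b}$. Put $z=z[p]$ and $v=M^{-2\beta}$. Expanding the squares and using $\int\varphi=\int\varphi^3=0$,

$$\int\frac{f[p+q_\sigma]\,f[p+q_{\sigma'}]}{f[p]}=\frac z{(z+2v)^2}\Big(z+4v+\frac{8v}M\langle\sigma,\sigma'\rangle+2v^2\!\int\varphi^4\Big).$$

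Note that $z(z+4v)\le(z+2v)^2$. Raise the display to the power $m$ and average over independent $\sigma,\sigma'$, using $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$. This gives

$$1+\chi^2\big(\mathbb E(f^+)^{\otimes m},f^{\otimes m}\big)\le\exp\big(Cm^2M^{-4\beta-1}+CmM^{-4\beta}\big).$$

The constant $C$ does not depend on $C_1$. So the right side is at most $5/4$ for large $C_1$, and the total variation is at most $1/4$.

For the last claim, the event $\{T_i<m\}$ is determined by the seed, the sequences of the other sources, and the first $m$ entries of source $i$. ∎

### 5.2 Lower Bound for the Term $R_{\tilde\theta}$

We now show that a source sampled $m$ times loses information of order $m^{1-a}$, and that further samples do not recover this loss. The failure probability is exponentially small, which will allow us to handle adaptive stopping.

**Lemma 5.** *Let $\beta<5/2$, $m\ge m_0$ and $N=\lceil m^{1/(2\beta+1)}\rceil$. Draw the angles $\omega_j$ independently and uniformly, and then $Z_1,Z_2,\dots$ independently from $f[p_\omega]$. Let $\psi_\omega$ be the score of this density, and put*

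$$W(s)=\operatorname{Var}\Big(\sum_{t\le s}\psi_\omega(Z_t)\ \Big|\ Z_1,\dots,Z_s\Big).$$

*Then $\mathbb P\big(W(s)<cm^{1-a}\big)\le Ce^{-cN}$ for every $s\ge m$.*

*Proof.* Condition on the labels that record which cell, if any, contains each observation. These labels are independent of $\omega$. By Chernoff's bound, every cell receives at least $cs/N$ observations, except with probability $Ne^{-cm/N}\le Ce^{-cN}$. Assume that this holds.

Given the labels, the pairs consisting of $\omega_j$ and the observations in $\mathcal C_j$ are independent over $j$. Hence $W(s)=\sum_jW_j$, where $W_j$ is the posterior variance of the contribution of cell $j$, and the $W_j$ are independent. We claim that

$$\mathbb P(W_j\ge cN^2)\ge c.\tag{7}$$

Given (7), Hoeffding's inequality shows that $W(s)\ge cN^3\ge cm^{1-a}$ except with probability $e^{-cN}$. So it remains to prove (7).

Suppose that the cell contains $s'$ observations, and put $x=s'\kappa^2$. Then $x\ge cmN^{-2\beta-1}\ge c$. Summing over these observations, define two functions of the angle $\omega_j$:

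$$S_j=\sum\psi_\omega(Z_t)=-2\sum\frac{p_\omega'(Z_t)}{1+p_\omega(Z_t)},\qquad \ell=2\sum\log\big(1+p_\omega(Z_t)\big).$$

The posterior density on the circle is proportional to $e^\ell$. Let $\langle\cdot\rangle$ denote the posterior mean, and let dots denote derivatives in $\omega_j$. The derivative of $(S_j-\langle S_j\rangle)\dot S_je^\ell$ integrates to zero over the circle. Therefore

$$Y_1:=\langle\dot S_j^2\rangle=-\big\langle(S_j-\langle S_j\rangle)(\ddot S_j+\dot S_j\dot\ell)\big\rangle\le\sqrt{W_jY_2},\qquad Y_2:=\big\langle(\ddot S_j+\dot S_j\dot\ell)^2\big\rangle.\tag{8}$$

The expectation of a posterior mean can be computed at the true angle. Given that angle, the summands are i.i.d. and have the following properties.

- The summands of $\dot S_j$ and $\ddot S_j$ are bounded by $C\kappa N$. They are centered because they are odd in $Z_t$.
- The summands of $\dot\ell$ are bounded by $C\kappa$. They are centered because the mass of the cell is constant.
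- The summands of $\dot S_j$ have variance at least $c\kappa^2N^2$. Indeed, $|\dot\psi_\omega+2\dot p'_\omega|\le C\kappa^2N$, the Lebesgue average of $(\dot p'_\omega)^2$ over the cell is $2\kappa^2N^2\|\varphi'\|^2$, and the conditional density on the cell is comparable to the uniform one.

Second and fourth moment bounds for i.i.d. sums, together with $x\ge c$, give

$$\mathbb EY_1\ge cxN^2,\qquad \mathbb EY_1^2\le\mathbb E\dot S_j^4\le Cx^2N^4,\qquad \mathbb EY_2\le C(x+x^2)N^2\le Cx^2N^2.$$

Split $\mathbb EY_1$ according to whether $W_j\ge t$. Using Cauchy–Schwarz on this event and (8) on its complement,

$$cxN^2\le CxN^2\,\mathbb P(W_j\ge t)^{1/2}+C\sqrt t\,xN.$$

Taking $t$ to be a small multiple of $N^2$ proves (7). ∎

### 5.3 Combining the Results

*Proof of Theorem 3.* Draw the $k$ densities independently from the prior of Lemma 5, and draw $\theta$ as in Lemma 3. Probabilities refer to this joint law.

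*Case 1: some source has $\mathbb P(T_i<m)\ge1/2$.* Replace $f_i$ by $f_i^+$ from Lemma 4. Every other source now has gap $\Delta$, and $T_i<m\le n/2$ with probability at least $1/4$. Hence

$$\mathbb E\sum_t\Delta_{A_t}\ge n\Delta/8\ge cnm^{-b}.$$

This exceeds $2\pi^2$ when $m_0$ is large. Now (5) and Lemma 3 give (i).

*Case 2: every source has $\mathbb P(T_i\ge m)>1/2$.* Given $(\theta,H)$, the likelihood of the angles is $\prod_tf_{A_t}(Z_t)$, whatever the policy. The posterior therefore factorizes over sources, and each factor is the usual posterior from $T_i$ observations. Thus

$$\operatorname{Var}(S\mid\theta,H)=\sum_iW^{(i)}(T_i),$$

where $W^{(i)}$ is the process of Lemma 5 for the noise sequence of source $i$.

By a union bound, $W^{(i)}(s)\ge cm^{1-a}$ for all $m\le s\le8m^2$, except with probability $Cm^2e^{-cN}\le1/8$. Also,

$$\sum_i\mathbb P(T_i>8m^2)\le\frac n{8m^2}\le\frac k8.$$

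Consequently,

$$\mathbb E\operatorname{Var}(S\mid\theta,H)\ge cm^{1-a}\,k\Big(\frac12-\frac18-\frac18\Big).$$

Lemma 3 gives $\mathrm{Reg}\ge ckm^{1-a}/n^2$ in some environment of the prior's support. All sources there have equal information, so $R_I=0$ and $R_{\tilde\theta}=\mathrm{Reg}$. This is (ii). ∎

*Proof of Theorem 1.* For $k\le n$ let $m_*=\lfloor(n/k)^{1/(1-a+b)}\rfloor$. Then $1\le m_*\le n/k$ and

$$m_*^{-b}\asymp km_*^{1-a}/n\asymp(k/n)^\gamma.$$

Theorem 2 with $m=m_*$ gives the upper bound. For $k>n$, the sample mean of a single source has regret at most $C/n$.

For the lower bound, first let $\beta<5/2$. Lemmas 3 and 5, with one source and $m=s=n$, give

$$\mathcal R(n,k)\ge\mathcal R(n,1)\ge cn^{-1-a}.$$

If $n/k$ is at least a large constant $C_2$, then $m_*\ge m_0$. Also $n/k\le m_*^2$, because $1-a+b\le21/20$. Both alternatives of Theorem 3 then give $\mathcal R(n,k)\ge c(k/n)^\gamma/n$. If $n/k<C_2$, monotonicity gives $\mathcal R(n,k)\ge\mathcal R(n,\lfloor n/C_2\rfloor)\ge c/n$.

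Now let $\beta\ge5/2$. By monotonicity we may assume $k\le n$. We use the two-environment argument of [18, Ch. 15], as in [1], with $\theta$ drawn as in Lemma 3. Let $\Delta=\sqrt{(k-1)/n}$. Take Gaussian sources with information $1+\Delta$ for source 1 and information $1$ for the others.

Some $i\ge2$ has $\mathbb ET_i\le n/(k-1)$. Raise its information to $1+2\Delta$. The Kullback–Leibler divergence between the two laws of $(\theta,H)$ is

$$\mathbb ET_i\,\big(\Delta-\tfrac12\log(1+2\Delta)\big)\le\Delta^2\,\mathbb ET_i\le1.$$

Apply the Bretagnolle–Huber inequality $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ to $E=\{T_1\le n/2\}$. In one of the two cases $\mathbb E\sum_t\Delta_{A_t}\ge n\Delta/(8e)$. Lemma 3 then gives $\mathcal R(n,k)\ge c\sqrt k\,n^{-3/2}$. ∎

The trade-off also rules out the natural plan of running an optimal bandit algorithm and then estimating from its data.

**Corollary 1.** *Let $1<\beta<5/2$, $L\ge L_0(\beta)$ and $2\le k\le n$. The minimax value of $R_I$ is of order $(k/n)^b/n$. If a procedure has $\sup R_I\le\Gamma(k/n)^b/n$, and $n/k$ is large enough in terms of $\Gamma$, then*

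$$\sup\mathrm{Reg}\ge c_\Gamma\,(k/n)^a/n\ge c'_\Gamma\min\{k^a,(n/k)^{\gamma-a}\}\ \mathcal R(n,k).$$

Here $\gamma-a=(1-a)(b-a)/(1-a+b)>0$.

*Proof.* Theorem 2 with $m=\lfloor n/k\rfloor$ gives the upper bound on $R_I$. For the lower bound, let every density be $f[0]$ and choose $i$ with $\mathbb ET_i\le n/k$. With $m=\lceil3n/(2k)\rceil$ we have $\mathbb P(T_i<m)\ge1/3$. After the replacement of Lemma 4, $T_i<3n/4$ with probability at least $1/12$. Now apply (5).

For the second claim, use Theorem 3 with $m=\lfloor\epsilon n/k\rfloor$, where $\epsilon=\epsilon(\Gamma)$ is small enough to exclude (i). Then compare (ii) with Theorem 1. ∎

## 6 Discussion

### 6.1 Unknown Smoothness

Algorithm 1 uses $\beta$. For a single shift in white noise, second-order adaptation to the smoothness is possible [21]. With two sources, adaptation fails in our model. The mechanism resembles the one found for continuum-armed bandits in [22].

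**Theorem 4.** *Let $1<\beta<2$, $k=2$ and $L\ge\max\{L_0(\beta),L_0(5/2)\}$. Suppose that a procedure has $\mathrm{Reg}\le\Gamma n^{-3/2}$ on $\mathcal F(5/2,L)$, and that $n$ is large enough in terms of $\Gamma$. Then on $\mathcal F(\beta,L)$ it has*

$$\sup\mathrm{Reg}\ge c_\Gamma\,n^{-1-2(\beta-1)/5}.$$

*This is polynomially larger than $\mathcal R(n,2)\asymp n^{-1-2(\beta-1)/(2\beta+1)}$.*

*Proof.* Let $m=\lceil C_\Gamma n^{1/(2-2b)}\rceil$. Since $b<1/2$, we have $m\le n/2$ for large $n$. Take $f_2=f[0]$, and let $\Delta$ be given by Lemma 4. Let $f_1$ be the rescaling of $f_2$ with information $I_2+\Delta/2$.

Both densities lie in $\mathcal F(5/2,L)$, so Lemma 3 gives $\Delta\,\mathbb ET_2/2\le\pi^2+C\Gamma\sqrt n$. As $m\Delta\ge cC_\Gamma^{1-b}\sqrt n$, Markov's inequality gives $\mathbb P(T_2<m)\ge1/2$ for large $C_\Gamma$.

Replace $f_2$ by $f_2^+$. Source 1 now has gap $\Delta/2$, and it is pulled at least $n/2$ times with probability at least $1/4$. Lemma 3 gives $\sup\mathrm{Reg}\ge cm^{-b}/n$. Finally, $b/(2-2b)=2(\beta-1)/5$. ∎

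### 6.2 Scope

Our results concern a scalar parameter, so the question in [1] about the dimension is not addressed. The tails are assumed to be light, and the constants depend on $L$. The pilot estimator in the Appendix searches a finite net, and we make no claim about running time.

## References

1. A. Masoumian, S. Kiyani, M. H. Yassaee. Sequential estimation under multiple resources: a bandit point of view. arXiv:2109.14703, 2021.
2. J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
3. S. Bubeck, R. Munos, G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoret. Comput. Sci.*, 2011.
4. X. Fontaine, P. Perrault, M. Valko, V. Perchet. Online A-optimal design and active linear regression. ICML, 2021.
5. J. Li, D. Simchi-Levi. Semiparametric efficiency in sequential experiments: characterization and design via average propensity. arXiv:2606.31190, 2026.
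6. L. Cella, C. Gentile, M. Pontil. Online model selection: a rested bandit formulation. arXiv:2012.03522, 2020.
7. A. M. Metelli, F. Trovò, M. Pirola, M. Restelli. Stochastic rising bandits. arXiv:2212.03798, 2022.
8. A. Erraqabi, A. Lazaric, M. Valko, E. Brunskill, Y.-E. Liu. Trading off rewards and errors in multi-armed bandits. AISTATS, 2017.
9. C. Stein. Efficient nonparametric testing and estimation. Third Berkeley Symposium, 1956.
10. C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.*, 1975.
11. S. Gupta, J. C. H. Lee, E. Price. Finite-sample symmetric mean estimation with Fisher information rate. COLT, 2023.
12. Q. Wang, C. Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.
13. E. Mammen, B. U. Park. Optimal smoothing in adaptive location estimation. *J. Statist. Plann. Inference*, 1997.
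14. A. S. Dalalyan, G. K. Golubev, A. B. Tsybakov. Penalized maximum likelihood and semiparametric second-order efficiency. *Ann. Statist.*, 2006.
15. P. J. Bickel, Y. Ritov. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*, 1988.
16. L. Birgé, P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.
17. B. Laurent. Estimation of integral functionals of a density and its derivatives. *Bernoulli*, 1997.
18. T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.
19. R. D. Gill, B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
20. T. A. Louis. Finding the observed information matrix when using the EM algorithm. *J. Roy. Statist. Soc. B*, 1982.
21. A. S. Dalalyan. Stein shrinkage and second-order efficiency for semiparametric estimation of the shift. *Math. Methods Statist.*, 2007.
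22. A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. COLT, 2018.
23. A. W. van der Vaart, J. A. Wellner. *Weak Convergence and Empirical Processes.* Springer, 1996.
24. L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

## Appendix A: Proofs for the Algorithm

We assume $\beta\le5/2$ and use at most four independent blocks of $s\ge s_0$ observations. Replacing $s$ by $\lfloor s/4\rfloor$ gives the lemmas as stated. For bounded sample sizes, take $\hat\psi=0$ and $\hat I=I_{\min}$.

### A.1 A Pilot Score

Put $h=s^{-1/(2\beta+1)}$ and $\varepsilon=h^\beta$, so that $(\varepsilon/h)^2=h^{2\beta-2}=s^{-a}$. We use two standard results.

- *Kolmogorov–Tikhomirov* [23, Theorem 2.7.1]. For every $\eta>0$, the unit ball of $C^\beta[0,1]$ has a sup-norm $\eta$-cover of log-cardinality at most $C\eta^{-1/\beta}$.
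- *Le Cam–Birgé* [24]. Let $\mathcal N$ be a finite set of densities with $\log|\mathcal N|\le s\eta^2$, where $s\eta^2\ge1$. There is an $\mathcal N$-valued estimator based on $s$ observations with the following property. If the true density is within Hellinger distance $\eta$ of $\mathcal N$, then the estimator is within $C\eta$ of it with probability at least $1-e^{-s\eta^2}$.

For $f\in\mathcal F$, $g=\sqrt f$ and any interval $J\subset[x-1,x+1]$, the chain rule gives

$$\|g\|_{C^\beta(J)}\le Cw(x)^3\sup_Jg\le Ce^{-c|x|}.\tag{9}$$

Cover the restrictions of these functions to $[j,j+1]$ at radius $c\varepsilon/(1+|j|)$, and sum the entropies over $j\in\mathbb Z$. This produces a Hellinger $\varepsilon$-net $\mathcal N\subset\mathcal F$ with $\log|\mathcal N|\le C\varepsilon^{-1/\beta}=Cs\varepsilon^2$.

Let $\mu$ be the mean of the first block, and put $\delta=\theta-\mu$. Subtract $\mu$ from all later observations, which then have density $f(\cdot-\delta)$. We have $\|g(\cdot-\delta)-g\|\le C|\delta|$. By Bernstein's inequality, $\mathbb P(|\delta|>\varepsilon)\le2e^{-cs\varepsilon^2}$.

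Apply the Le Cam–Birgé estimator to the second block. It gives $\bar f=\bar g^2=e^{-\bar V}\in\mathcal F$, with score $\bar\psi$. The event

$$\mathcal G=\{|\delta|\le\varepsilon,\ \|g-\bar g\|\le C\varepsilon\}$$

has probability at least $1-C\exp(-cs^{1/6})$.

Let $K$ be a smooth even probability density supported in $[-1,1]$, and let $K_h=K(\cdot/h)/h$. The pilot score is the odd function $\tilde\psi=K_h*\bar\psi$. Since $\beta-1<2$, the usual convolution estimates give

$$|\tilde\psi-\bar\psi|\le Ch^{\beta-1}w,\qquad \|\tilde\psi\|_{C^{\beta-1}[x-1,x+1]}\le Cw(x),$$

$$|\tilde\psi^{(j)}|\le Ch^{-j}w\quad(0\le j\le3),\qquad|\tilde\psi'|\le C\max\{1,h^{\beta-2}\}\,w\le Cs^{1/2-b}w.\tag{10}$$

For $\beta<2$, the last inequality is $\frac{8-4\beta}{8\beta+4}\le\frac{9-4\beta}{8\beta+2}$. As $h^{-3}=s^{1-a}$ and $b\ge a$, the pilot satisfies (1).

We also need a localized error bound. Put $d=g-\bar g$ and $g^*_\eta(x)=\sup_{|y-x|\le\eta}(g+\bar g)(y)$. On $\mathcal G$, for every measurable set $E$ and every $h\le\eta\le s^{-1/10}$,

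$$\int_E(\psi-\tilde\psi)^2f\le\frac{C\varepsilon^2}{\eta^2}+C\eta^{2\beta-2}\int_Ew^6(g_\eta^*)^2.\tag{11}$$

To see this, start from $(\bar\psi-\psi)g=2d'+\bar\psi d$ and write

$$(\tilde\psi-\psi)g=2K_\eta*d'+\bar\psi d+2(d'-K_\eta*d')+(\tilde\psi-\bar\psi)g.$$

The first term has $L^2$ norm at most $C\varepsilon/\eta$. Splitting at $|x|=\log^2s$ shows that the second has norm at most $C\varepsilon\log^{2L}s\le C\varepsilon/\eta$. By (9) and the bound on $\tilde\psi-\bar\psi$, the last two terms are pointwise at most $C\eta^{\beta-1}w^3g^*_\eta$. This proves (11).

Taking $E=\mathbb R$ and $\eta=h$, we obtain, on $\mathcal G$,

$$\int(\psi-\tilde\psi)^2f\le Cs^{-a}.\tag{12}$$

On $\mathcal G$, the shifted density $f(\cdot-\delta)$ obeys the same regularity and Hellinger bounds up to constants. So (11) and (12) also hold for this density and its score.

### A.2 Proof of Lemma 1

Let $D=\int\tilde\psi'f=\int\tilde\psi\psi f$ and $Q=\int\tilde\psi^2f$. Both are always bounded by $C$. Let $\hat D_0$ and $\hat Q_0$ be the averages of $\tilde\psi'$ and $\tilde\psi^2$ over the third block. Define $\hat\psi=\lambda\tilde\psi$, where $\lambda$ is $\hat D_0/\hat Q_0$ clipped to $[1/2,2]$, and $\lambda=1$ if $\hat Q_0=0$. Then (1) holds.

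Given the first two blocks, $\hat D_0$ has mean $\int\tilde\psi'(x+\delta)f(x)\,dx$. For fixed $\tilde\psi$, this is an even function of $\delta$ whose second derivative is bounded by $Cs^{1-a}w(\delta)$. It therefore differs from $D$ by at most $Cs^{1-a}\delta^2w(\delta)$, which has $L^r$ norm at most $Cs^{-a}$. The same argument applies to $\hat Q_0$, with $w^2$ in place of $w$.

By (1) and the Marcinkiewicz–Zygmund inequality, the fluctuations around these conditional means also have $L^r$ norm at most $Cs^{-a}$. Thus

$$\|\hat D_0-D\|_r+\|\hat Q_0-Q\|_r\le Cs^{-a}.$$

On $\mathcal G$, (12) shows that $D$ and $Q$ are within $Cs^{-a/2}$ of $I(f)$. Hence $\lambda_*=D/Q$ lies in $[1/2,2]$, and

$$|\lambda-\lambda_*|\le C\big(|\hat D_0-D|+|\hat Q_0-Q|\big).$$

Finally, $\lambda_*D=\lambda_*^2Q=D^2/Q$, and on $\mathcal G$

$$0\le I(f)-\frac{D^2}Q=\min_t\int(\psi-t\tilde\psi)^2f\le Cs^{-a}.$$

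These bounds give $\|y\mathbf 1_{\mathcal G}\|_r\le Cs^{-a}$. Outside $\mathcal G$ we have $y\le C$, and this event has negligible probability. ∎

### A.3 Proof of Lemma 2

By class inclusion, assume $\beta\le9/4$. It suffices to construct an estimator with mean squared error at most $Cs^{-2b}$. Indeed, the median of $2\lceil r\rceil+1$ independent copies then has error greater than $xs^{-b}$ with probability at most $Cx^{-2r}$.

We use a quadratic correction in the spirit of [17], localized to handle the tails. The final estimate is clipped to $[I_{\min},I_{\max}]$, so the complement of $\mathcal G$ is negligible. Condition on the first two blocks and assume $\mathcal G$. From now on, $f$, $g$, $V$ and $\psi$ refer to the shifted density of the centered observations, which has the same information.

Put

$$\tau=s^{-1/5},\qquad\zeta=(\bar f+\tau)^{-1/2},\qquad u=(\psi-\tilde\psi)f\zeta.$$

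Then

$$I(f)=\int(2\tilde\psi'-\tilde\psi^2)f+\|u\|^2+\int(\psi-\tilde\psi)^2f\,(1-f\zeta^2).\tag{13}$$

We estimate the first term by its average over the third block. By (10), the variance is at most $Cs^{-2b}$.

**The third term is negligible.** The function $d=g-\bar g$ is $C$-Lipschitz, so $\sup|d|\le C\|d\|^{2/3}\le Cs^{-2/9}$. Hence $\sup|f-\bar f|\le\tau/2$, and

$$0\le1-f\zeta^2\le\min\{1,2\tau/f\}.$$

Split the line into three regions.

- Where $g>s^{-1/15}$, (12) bounds the contribution by $Cs^{-a-1/15}$.
- Where $|x|>\log^2s$, the contribution is at most $C/s$.
- On the remaining set, apply (11) with $\eta=hs^{1/40}$. There $g^*_\eta\le Cs^{-1/15}$, so the contribution is at most
$$Cs^{-a-1/20}+C(\log s)^Cs^{-a+1/16-2/15}.$$

The total is at most $Cs^{-a-1/20}\le Cs^{-b}$.

**Regularity of $u$.** We have

$$f\zeta=\exp\big(-V-\tfrac12\log(e^{-\bar V}+\tau)\big)\le g.$$

The first two derivatives of $y\mapsto\log(e^{-y}+\tau)$ are bounded by one. Thus $|(f\zeta)'|\le Cwg$, and $|(f\zeta)''|\le Cw^2g$ if $\beta>2$. It follows that

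$$\|u\|_{C^{\beta-1}[x-1,x+1]}\le Ce^{-c|x|}.$$

Choose a smooth $\chi$ supported in $(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(x-j)^2=1$. Let $(e_l)_{l\ge1}$ be the real orthonormal trigonometric basis on $[-1,1]$, ordered by frequency. Put

$$e_{jl}(x)=\chi(x-j)e_l(x-j),\qquad u_{jl}=\int u\,e_{jl}.$$

Parseval's identity and Jackson's approximation theorem give

$$\|u\|^2=\sum_{j,l}u_{jl}^2,\qquad\sum_{l>y}u_{jl}^2\le Ce^{-c|j|}y^{2-2\beta}\quad\text{for all }y>0.\tag{14}$$

Let $M=s^{2/(4\beta+1)}$ and $\Lambda=\{(j,l):l\,w(j)\le M\}$. Then $|\Lambda|\le CM$. By (14), the vector $\mathbf u=(u_{jl})_{\Lambda}$ satisfies

$$0\le\|u\|^2-|\mathbf u|^2\le CM^{2-2\beta}=Cs^{-b}.$$

**Estimating $|\mathbf u|^2$.** For a centered observation $X$, define the vector $Y$ by

$$Y_{jl}=\big[(\zeta e_{jl})'-\tilde\psi\zeta e_{jl}\big](X),\qquad(j,l)\in\Lambda.$$

Integration by parts gives $\mathbb EY=\mathbf u$. Let $\Sigma$ be the covariance matrix of $Y$. For a vector $\mathbf v$, put $v=\sum_\Lambda v_{jl}e_{jl}$. Since $|\zeta'|\le Cw\zeta$ and $f\zeta^2\le1$, and since the translates of $\chi$ have bounded overlap,

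$$\mathbf v^\top\Sigma\mathbf v\le C\int(v'^2+w^2v^2)\le C\sum_\Lambda\big(l^2+w(j)^2\big)v_{jl}^2.$$

Hence $\|\Sigma\|_{\rm op}\le CM^2$ and $\operatorname{Tr}\Sigma^2\le CM^5$. Summing (14) over dyadic blocks of $l$ and using $\beta\le9/4$, we also get

$$\mathbf u^\top\Sigma\mathbf u\le C\sum_{1\le2^i\le M}2^{i(4-2\beta)}\le CM^{9/2-2\beta}.$$

Take the inner product of the averages of $Y$ over the third and fourth blocks. Its mean is $|\mathbf u|^2$. Since $s=M^{2\beta+1/2}$, its variance is

$$\frac{2\,\mathbf u^\top\Sigma\mathbf u}s+\frac{\operatorname{Tr}\Sigma^2}{s^2}\le CM^{4-4\beta}=Cs^{-2b}.$$

Add this statistic to the estimate of the first term of (13), and clip the sum to $[I_{\min},I_{\max}]$. The result has mean squared error at most $Cs^{-2b}$. ∎
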